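\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Asymptotic Insensitivity of Priority-Style Job Assignment,\\ Uniformly over Overflow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a server farm in which Poisson streams of jobs are assigned to groups of finite-buffer processor-sharing servers. Each job type ranks the groups by its own indices, which may increase with the first few vacancies of a group, so traffic can overflow around cycles. Such systems generally have no product form, yet simulations show little dependence on the job-size distribution. We prove that this dependence vanishes when the groups are large. We assume that job sizes have a bounded hazard rate and do not depend on the job type, that speed ratios and buffers are bounded, and that each group fills its servers in label order. Changing the job-size distribution at fixed mean then changes the group throughputs and the per-type loss rates by an arbitrarily small fraction of total traffic plus capacity, once every group is large relative to the number of vacancies that its indices distinguish. The required size is independent of the number of groups, the number of job types, the priorities and the load. For a fixed farm scaled up in proportion, we identify the limiting joint law of the vacancies. We also obtain a memoryless policy that is near-optimal with the same uniformity. No explicit convergence rate is claimed.
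\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{loud} services run on many geographically separated clusters that differ in speed and power consumption. A job that finds its preferred cluster full overflows to another one, or is lost. The resulting division of traffic determines both the quality of service and the energy efficiency of the whole farm.

Fu and Moran~\cite{fm} studied this system under the policy \emph{Priorities accounting for Available Servers} (PAS), which sends each job to the most efficient available server with a vacancy. Their analysis, like those in~\cite{f16,f21}, assumes exponential job sizes and a fixed number of server groups. Real job sizes are often heavy-tailed, so they also simulated Pareto sizes. Under processor sharing the energy efficiency changed by at most about $1\%$. This leaves two questions. Is the observed robustness a general law? And does the group size at which it sets in depend on how many sites there are and how they are connected?

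The first question is an old one in teletraffic and emergency-service models~\cite{larson,jarvis,cw,hua}. There, different job types rank the groups differently, and traffic overflows around cycles. This is called \emph{mutual overflow}. It appears in a server farm as soon as the cost of reaching a distant site is counted.

The difficulty comes from two interacting time scales. The fate of a job depends on the last few vacancies of several saturated groups, which are correlated and change at the pace of individual arrivals. With non-exponential sizes, the rate at which vacancies appear depends on admissions made a whole service time earlier. A burst of admissions returns as a burst of departures and disturbs the overflow to other groups. One must rule out that such disturbances circulate forever, or grow along a long chain of groups.

Our main contribution, Theorem~\ref{thm:main}, answers both questions. It covers every policy in which a job joins the group with the highest index, where the index depends on the job type, is nondecreasing in the number of vacancies of the group, and is constant beyond a number of vacancies called the \emph{depth}. The class contains PAS, arbitrary preference lists and trunk reservation. Suppose that arrivals are Poisson, that job sizes have a bounded hazard rate and do not depend on the type, that speed ratios and buffers are bounded, and that each group fills its servers in label order. Then group throughputs and per-type loss rates are asymptotically insensitive to the job-size distribution as the groups become large relative to their depths. The convergence is \emph{uniform over all networks, all indices and all loads}, including critical loads.

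Two further results follow under the same assumptions.
\begin{itemize}
\item For a fixed farm with fixed indices, scaled as in~\cite{fm}, the long-run joint law of the vacancies converges. The limit is the minimal invariant law of a Markov chain that involves neither job sizes nor buffer sizes. All routing fractions therefore have insensitive limits.
\item For rewards that depend on both the job type and the group, a simple price rule comes arbitrarily close to the linear-programming bound, uniformly over all farms with large groups. Given the rewards, it uses neither the arrival rates nor the job-size distribution.
\end{itemize}

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model} and~\ref{sec:policy} define the model and the policies. Section~\ref{sec:dev} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Other Related Work}\label{sec:related}

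Exact insensitivity holds for uncontrolled loss networks~\cite{bll}, and is generally lost when controls are added~\cite{zz}. It can be retained by policies with a special structure, such as balanced routing~\cite{bjp}, assignment to the longest idle server~\cite{aw}, and the energy-aware rules of~\cite{rosberg}. Here the priorities are arbitrary.

Systems with type-dependent preference lists include Larson's hypercube model~\cite{larson} and non-hierarchical overflow loss systems~\cite{cw}. For general service times they have been treated by approximation and simulation; see~\cite{jarvis} and, recently,~\cite{hua}.

For exponential holding times, Hunt and Kurtz~\cite{hk} showed that the free capacities of a large loss network behave as a fast Markov chain on a compactified orthant. The closest work to ours is that of Fricker, Guillemin, Robert and Thompson~\cite{fgrt}. They applied this method to two data centers with mutual overflow and exponential sizes, and to rings with at most two neighboring congested centers. The limiting chain in Proposition~\ref{prop:limit} is of the same kind. We show that it describes the steady state for any number of groups and for any size distribution with bounded hazard rate. No global-attractor hypothesis of the kind used in~\cite{ww} is needed.

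Fluid limits with general service times are known for a single many-server queue~\cite{kr} and a single loss queue~\cite{wc}. Foss and Stolyar~\cite{fs} discuss the loss of monotonicity that obstructs steady-state analysis beyond such finite-horizon limits. We know of no earlier insensitivity theorem for general mutual overflow, and of none that is uniform in the network.

Routing by congestion prices is an established idea. Iyengar and Sigman~\cite{is} build penalties from the solution of a linear program, and Kanoria and Qian~\cite{kq} give a rule for closed networks that needs no arrival rates. Balseiro, Ma and Zhang~\cite{bmz} treat stock-dependent prices for one resource with general durations. Our policy is of this family; the new point is its guarantee for general sizes on arbitrary networks.

Our proofs borrow the counting of discrepancies in a monotone coupling~\cite{liggett}, the related non-expansiveness of priority matching~\cite{mp}, and the backward construction of Loynes~\cite{loynes}.

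\section{Model}\label{sec:model}

There are $J$ job types and $K$ server groups. Jobs of type $j$ arrive in independent Poisson streams of rate $\lambda_j>0$, and may be served only by the groups in a set $\mathcal K_j$. Group $k$ has $R_k$ servers, labeled $1,\dots,R_k$. Each holds at most $B_k\ge1$ jobs and divides its speed $\mu_k$ equally among them. The case $B_k=1$ is the classical loss system. The \emph{capacity} of group $k$ is $c_k=R_k\mu_k$, and we write
\[
\Lambda=\sum_j\lambda_j,\qquad C=\sum_kc_k,\qquad W=\Lambda+C .
\]
An arriving job is either lost or placed in a vacant buffer slot, where it stays until completion. A job placed in group $k$ has a size with distribution $G_k$, independent of its type and of the past. The policy does not observe sizes. The model of~\cite{fm} has all $G_k$ equal.

Fix a number $M\ge1$ and a finite set $\mathcal G$ of distributions on $(0,\infty)$ with mean one. Assume that each $G\in\mathcal G$ has a density and a hazard rate $r=G'/\bar G$ bounded by a constant $\kappa$, where $\bar G=1-G$. Since $1=\int r\bar G\le\kappa\int\bar G$, we have $\kappa\ge1$. All farms in this paper satisfy the following condition.

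\begin{condition}\label{cond}
For every $k$, $G_k\in\mathcal G$, $1\le\mu_k\le M$ and $B_k\le M$.
\end{condition}

Phase-type, lognormal and finite-mean Pareto distributions have bounded hazard rates. This includes the infinite-variance Pareto distribution simulated in~\cite{fm}.

The farm starts empty. For a nonnegative process $\Phi$, put
\[
\av{\Phi}=\limsup_{T\to\infty}\frac1T\int_0^T\E\,\Phi(t)\,dt .
\]
A job stays for at most $M$ times its size, so the number of jobs is dominated by that of an $M/G/\infty$ queue with finite mean service time. Under the policies below, the farm therefore regenerates whenever it empties, with finite mean cycle length. For functions of the state of the farm, $\av{\cdot}$ is thus a limit.

Let $X_{j,k}$ be the long-run rate at which type-$j$ jobs are placed in group $k$. The throughput of group $k$ is $X_k=\sum_jX_{j,k}$, and the loss rate of type $j$ is $Q_j=\lambda_j-\sum_kX_{j,k}$. If a server of group $k$ draws power $\varepsilon_k$ when busy and $\varepsilon_k^0<\varepsilon_k$ when idle, the energy efficiency is $\mathcal L/\mathcal E$, where
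\begin{equation}\label{eq:energy}
\mathcal L=\sum_kX_k,\qquad
\mathcal E=\sum_k\Bigl(R_k\varepsilon_k^0+\frac{\varepsilon_k-\varepsilon_k^0}{\mu_k}X_k\Bigr).
\end{equation}

Let $P$ be a set of servers of group $k$, and let $r_k$ be the hazard rate of $G_k$. Given the history of arrivals and departures, jobs leave $P$ with intensity
\[
D_P(t)=\sum_{\text{jobs on }P}(\text{current service rate})\cdot r_k(\text{attained service})\ \le\ \kappa\mu_k|P| .
\]
Let $y_P(t)$ be the number of vacant slots on $P$. When $P$ is the whole group, we write $D_k$ for $D_P$ and $v_k$ for $y_P$.

\section{Priority-Style Policies}\label{sec:policy}

Let $\mathcal V=\{0,1,\dots,\infty\}^K$, with the product topology. Let $e_k$ be the $k$th unit vector, and put $e_0=0$. An \emph{index policy} is given by nondecreasing functions
\[
u_{j,k}:\{0,1,\dots,\infty\}\to[-\infty,\infty),
\]
with $u_{j,k}(0)=-\infty$, and $u_{j,k}\equiv-\infty$ if $k\notin\mathcal K_j$. The policy has \emph{depth} $L_k\ge1$ at group $k$ if every $u_{j,k}$ is constant on $[L_k,\infty]$.

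A type-$j$ job that finds the vacancy vector $v$ joins the group $\sigma_j(v)$ that maximizes $u_{j,k}(v_k)$, with ties going to the smallest $k$. If all its indices are $-\infty$, the job is lost, and we set $\sigma_j(v)=0$. The arrival intensity at group $k$ is thus
\[
a_k(v)=\sum_j\lambda_j\I\{\sigma_j(v)=k\}.
\]
Within the group, the job goes to the non-full server with the lowest label. This is the default tie-breaking rule of~\cite{fm}. If $B_k=1$, the rule has no effect on $v$ and may be replaced by any other.

PAS has depth one, with $u_{j,k}(n)=\mu_k/(\varepsilon_k-\varepsilon_k^0)$ for $n\ge1$ and $k\in\mathcal K_j$. Every system of type-dependent preference lists also has depth one. Random choice among lists is obtained by splitting the types. Trunk reservation sets $u_{j,k}(n)=-\infty$ below a threshold that depends on $j$ and $k$.

\section{Deviation Analysis}\label{sec:dev}

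\subsection{Uniform Insensitivity}

Call two farms \emph{equivalent} if they have the same arrival rates $\lambda_j$, capacities $c_k$ and indices $u_{j,k}$. They may differ in the distributions $G_k$, in the buffers $B_k$, and in how $c_k$ splits into $R_k$ and $\mu_k$.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a $\delta>0$, depending only on $\eta$, $\mathcal G$ and $M$, with the following property. Consider farms that satisfy Condition~\ref{cond} and use index policies with $L_k\le\delta R_k$ for all $k$.
\begin{enumerate}
\item[(a)] In every such farm,
\[
\sum_k\av{|D_k-c_k|\,\I\{v_k\le\delta R_k\}}\le\eta W .
\]
\item[(b)] If two such farms are equivalent, their throughputs and loss rates satisfy
\[
\sum_k|X_k-X_k'|+\sum_j|Q_j-Q_j'|\le\eta W .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

Part (a) says that a nearly full group releases slots at an almost constant intensity, as it would with exponential sizes. Part (b) is the insensitivity statement. By~\eqref{eq:energy}, a change of size distribution alone moves $\mathcal L$ by at most $\eta W$ and $\mathcal E$ by at most $\eta W\max_k(\varepsilon_k-\varepsilon_k^0)/\mu_k$. For PAS and for preference lists, the size requirement is just $R_k\ge1/\delta$. The number of groups may be arbitrarily large compared with their sizes.

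The proof does not follow a priority order, since there need not be one. It cuts every group into thin slices of servers and grows, in all groups at once, a set of slices known to be almost always full. By the renewal theorem, these slices release slots at a constant intensity. The other slices are only bounded from above, using $\kappa$. These bounds define a Markov comparison system, whose output shows that further slices are almost always full. After a number of rounds that does not depend on the network, the accepted traffic is almost entirely accounted for. The resulting comparison system depends on the size distributions only through $\kappa$.

\subsection{Convergence in Performance}

The comparison system is the following chain. For $b\in(0,\infty)^K$ and $\beta\ge0$, the \emph{token system} $V(t)$ makes the transitions
\begin{equation}\label{eq:token}
V\to V+e_k\ \text{ at rate }b_k,\qquad
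V\to V-e_{\sigma_j(V)}\ \text{ at rate }\lambda_j,\qquad
V\to V-e_k\ \text{ at rate }\beta V_k .
\end{equation}
Tokens stand for vacancies. They are created by Poisson streams, are taken by jobs according to the policy, and expire at rate $\beta$. For $\beta=0$ the last transition is absent, and the chain is defined on all of $\mathcal V$, with $\infty\pm1=\infty$.

\begin{proposition}\label{prop:limit}
Let $R_k=hR_k^0$ and $\lambda_j=h\lambda_j^0$ for $h=1,2,\dots$. Keep fixed the parameters $\mu_k$, $B_k$ and $G_k$, subject to Condition~\ref{cond}, and an index policy of finite depth. Consider the token system with $b_k=R_k^0\mu_k$, arrival rates $\lambda_j^0$ and $\beta=0$, started from $0$. Its law converges to a law $\pi$ on $\mathcal V$ as $t\to\infty$, and the long-run law of the vacancy vector $v$ of the farm converges weakly to $\pi$ as $h\to\infty$. In particular,
\[
X_{j,k}/h\to\lambda_j^0\,\pi\{\sigma_j=k\}\qquad\text{for all }j,k .
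\]
\end{proposition}

Proposition~\ref{prop:limit} is proved in Appendix~\ref{app:limit}. It needs no heavy-traffic or non-degeneracy condition. For example, the limiting blocking probabilities computed in~\cite{fgrt} for exponential sizes are valid for every size distribution with bounded hazard rate and the same mean.

\subsection{A Uniformly Near-Optimal Policy}

Suppose that placing a type-$j$ job in group $k\in\mathcal K_j$ earns a reward $w_{j,k}\le1$. The reward rate of any policy that does not observe sizes is at most
\begin{equation}\label{eq:lp}
\mathrm{OPT}=\max\Bigl\{\sum_{j,k}w_{j,k}z_{j,k}:\ z\ge0,\ \sum_kz_{j,k}\le\lambda_j,\ \sum_jz_{j,k}\le c_k\Bigr\},
\end{equation}
where only pairs with $k\in\mathcal K_j$ occur. Let $\bar w_k$ be the largest of $0$ and the rewards at group $k$. For an integer $L\ge1$, define the price $\psi_k(n)=\bar w_k(1-n/L)^+$. The \emph{price policy} has $u_{j,k}(n)=w_{j,k}-\psi_k(n)$ when $k\in\mathcal K_j$ and this number is positive, and $u_{j,k}(n)=-\infty$ otherwise. It has depth $L$.

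\begin{proposition}\label{prop:price}
Let $\eta$ and $\delta$ be as in Theorem~\ref{thm:main}, and let $L=\lceil1/\eta\rceil$. In every farm that satisfies Condition~\ref{cond} and has $R_k\ge L/\delta$ for all $k$, the price policy achieves
\[
\sum_{j,k}w_{j,k}X_{j,k}\ge\mathrm{OPT}-2\eta W .
\]
\end{proposition}

Proposition~\ref{prop:price} is proved in Appendix~\ref{app:price}. If the rewards are positive and depend only on the group, the policy never rejects a job for which an available slot exists. Otherwise it may do so.

For energy efficiency, let $\gamma_{j,k}\ge0$ be the energy, above idle, needed to transport and serve a type-$j$ job in group $k$. Let $\mathcal E_0>0$ be the total idle power. Let $e^*$ be the maximum of $\sum z_{j,k}/(\mathcal E_0+\sum\gamma_{j,k}z_{j,k})$ over the feasible set of~\eqref{eq:lp}. Following~\cite{rosberg}, take $w_{j,k}=1-e^*\gamma_{j,k}$. Then $\mathrm{OPT}=e^*\mathcal E_0$, so the price policy has energy efficiency at least $e^*-2\eta W/\mathcal E_0$. It depends on the arrival rates only through the number $e^*$.

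\section{Conclusions}\label{sec:concl}

Under Condition~\ref{cond}, index policies whose depth is small relative to the group sizes are asymptotically insensitive, whatever the pattern of overflow and whatever the load. The group size needed for a given accuracy in throughputs and loss rates does not grow with the network. This gives a rigorous basis for evaluating geographically distributed farms with large groups by exponential models.

The result has limits. The value of $\delta$ produced by the proof is extremely small and is not a practical error estimate. Size distributions that depend on the job type, unbounded hazard rates, other service disciplines, and other tie-breaking rules when $B_k>1$ are not covered.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Properties of the Token System}

\begin{lemma}\label{lem:choice}
Let $v,V\in\mathcal V$, and suppose that $i=\sigma_j(v)$ differs from $k=\sigma_j(V)$. Then at least one of the following holds:
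\[
\text{(A)}\quad i\ne0\text{ and }v_i>V_i;\qquad\qquad
\text{(B)}\quad k\ne0\text{ and }v_k<\min\{V_k,L_k\}.
\]
\end{lemma}

\begin{IEEEproof}
Suppose that both fail. Then $u_{j,i}(V_i)\ge u_{j,i}(v_i)$ if $i\ne0$, and $u_{j,k}(v_k)\ge u_{j,k}(V_k)$ if $k\ne0$. If $k=0$, the first inequality gives a finite index at $V$, which is impossible. Likewise $i=0$ is impossible. Hence
\[
u_{j,i}(V_i)\ge u_{j,i}(v_i)\ge u_{j,k}(v_k)\ge u_{j,k}(V_k)\ge u_{j,i}(V_i).
\]
The two groups are therefore tied in both states, and the tie rule gives both $i<k$ and $k<i$.
\end{IEEEproof}

If $v\le V$ and the choices differ, then (B) holds. So a common arrival preserves the order $v\le V$. Moreover, if $V-v$ is a unit vector, then after a common arrival it is a unit vector or zero.

For $\beta>0$, the token system on $\mathbb Z_+^K$ is irreducible and is dominated by independent $M/M/\infty$ queues, so it is ergodic. Let $x_k$ be its stationary rate of assignments to group $k$, and let $q_j$ be its stationary loss rate of type $j$. Then
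\begin{equation}\label{eq:balance}
x_k\le b_k,\qquad\sum_kx_k+\sum_jq_j=\Lambda .
\end{equation}
Write $|b|=\sum_kb_k$.

\begin{lemma}\label{lem:smooth}
Let $0<\beta\le1$ and $V(0)=0$. Let $N_k(t)$ be the number of jobs that the token system assigns to group $k$ in $(t,t+\beta]$. Then
\[
\limsup_{t\to\infty}\sum_k\E|N_k(t)-\beta x_k|\le3\sqrt{2K(\Lambda+2|b|)/\beta}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $t$. For $s\le t+\beta$, let $H(s,V)\in\mathbb R^K$ be the expected vector of assignments in $(\max\{s,t\},t+\beta]$, given $V(s)=V$.

Run two copies from $V$ and $V+e_k$ at time $s$. Give them common arrivals, token creations and expiries, and let the extra token expire at rate $\beta$ wherever it is. By Lemma~\ref{lem:choice}, their difference is always a unit vector or zero. It is still nonzero at time $\max\{s,t\}$ with probability at most $e^{-\beta(t-s)^+}$. On that event, conservation of tokens shows that the two assignment vectors differ by $e_{k'}-e_{k''}$. Here $k'$ is the position of the extra token at time $\max\{s,t\}$, and $k''$ is its position at expiry or at time $t+\beta$, with $k''=0$ if it was taken by a job that the other copy lost. Hence
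\[
\|H(s,V+e_k)-H(s,V)\|_1\le2e^{-\beta(t-s)^+}.
\]

Consider the martingale obtained by conditioning the vector $N(t)$ on the transitions up to time $s$. It equals $H(s,V(s))$ plus the assignments already counted. It has finite variation, and a transition at time $s$ makes it jump by at most $3e^{-\beta(t-s)^+}$ in Euclidean norm. Since $\E V_k(s)\le b_k/\beta$, transitions occur at mean rate at most $\Lambda+2|b|$. The total variance is the expected sum of squared jumps, so
\[
\sum_k\operatorname{Var}N_k(t)\le9(\Lambda+2|b|)\Bigl(\beta+\frac1{2\beta}\Bigr)\le\frac{18(\Lambda+2|b|)}{\beta}.
\]
By ergodicity, $\E N_k(t)\to\beta x_k$. The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

\subsection{Output of Nearly Full Servers}

Let $P$ be a set of servers of group $k$, let $X_P$ be the rate at which it admits jobs, and let $S\sim G_k$. Let $f(\alpha,S)\ge0$ be a function of the attained service $\alpha$ and the size of a job. Over the life of the job, the time integral of its service rate times $f$ is $\int_0^Sf(\alpha,S)\,d\alpha$. The sizes of the jobs admitted by $P$ are i.i.d., so summing over regeneration cycles gives
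\begin{equation}\label{eq:little}
\av{\sum_{\text{jobs on }P}(\text{service rate})\cdot f}=X_P\,\E\int_0^Sf(\alpha,S)\,d\alpha .
\end{equation}
Taking $f=r_k(\alpha)$ and $f=1$, we obtain
\begin{equation}\label{eq:busy}
\av{D_P}=X_P=\mu_k\av{\text{number of busy servers in }P}\le\mu_k|P| .
\end{equation}

\begin{lemma}\label{lem:renewal}
For every $\zeta>0$ there is a constant $A(\zeta)$, depending also on $\mathcal G$ and $M$ but on nothing else, such that every set $P$ of servers of a group $k$ satisfies
\[
\av{\bigl|D_P-\mu_k|P|\bigr|}\le\zeta\mu_k|P|+A(\zeta)\bigl(\av{y_P}+\sqrt{|P|}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
It suffices to prove the bound with $6\zeta$ in place of $\zeta$. We drop the subscript $k$ and put $\bar\mu=\mu/B$. Every job is served at rate at least $\bar\mu$, with equality on a full server.

\emph{Step 1: smoothing the hazard rate.} Choose a Lipschitz function $\tilde r$ with compact support, such that $0\le\tilde r\le\kappa$ and $\int|r-\tilde r|\bar G\le\zeta$. Put $\tilde D(t)=\bar\mu\sum_{\text{jobs on }P}\tilde r(\alpha)$. By~\eqref{eq:little}, replacing $r$ by $\tilde r$ in $D_P$ costs at most $\zeta\mu|P|$ on average. Replacing the service rates by $\bar\mu$ costs at most $\kappa\mu$ for each non-full server. Thus
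\begin{equation}\label{eq:r1}
\av{|D_P-\tilde D|}\le\zeta\mu|P|+\kappa\mu\av{y_P}.
\end{equation}

\emph{Step 2: independent renewal processes.} Let $\alpha(s)$ be the age at time $s$ of a renewal process with interarrival distribution $G$. The distribution is non-lattice with mean one, and $\tilde r\bar G$ is continuous with compact support. The key renewal theorem~\cite{asmussen} gives $\E\tilde r(\alpha(s))\to\int\tilde r\bar G$, and this limit is within $\zeta$ of $1$. Choose $s_0>1$ such that
\[
|\E\tilde r(\alpha(s))-1|\le2\zeta\quad(s\ge s_0),\qquad\kappa\,\E(S-s_0)^+\le\zeta,
\]
and put $t_0=2s_0/\bar\mu\le2Ms_0$.

Give each of the $B|P|$ slots its own i.i.d. sequence of sizes, and let a job placed in a slot take the next unused term. This does not change the law of the farm. Fix $t$, and condition on the history up to $t$, including the sizes of all jobs placed so far. The unused terms are then still i.i.d., and independent across slots.

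For a given slot, let $\rho$ be the remaining size of its job, with $\rho=0$ if it is vacant, and let $S_1,S_2,\dots$ be its unused terms. Call $\rho,\ \rho+S_1,\ \rho+S_1+S_2,\dots$ its \emph{epochs}. Call the slot \emph{good} if $\rho\le s_0$, and let $n(t)$ be the number of other slots. Equation~\eqref{eq:little} with $f=\I\{S-\alpha>s_0\}$ gives
\begin{equation}\label{eq:bad}
\kappa\bar\mu\av{n}\le\zeta\mu|P| .
\end{equation}
For a good slot, let $\hat\alpha$ be the distance from $2s_0$ back to the last epoch not exceeding it. Put $\hat D(t)=\bar\mu\sum_{\text{good}}\tilde r(\hat\alpha)$. The variables $\tilde r(\hat\alpha)$ are conditionally independent, lie in $[0,\kappa]$, and have conditional means within $2\zeta$ of $1$. With~\eqref{eq:bad} and $\kappa\ge1$, this yields
\begin{equation}\label{eq:r2}
\av{\bigl|\hat D-\mu|P|\bigr|}\le3\zeta\mu|P|+\kappa\mu\sqrt{|P|}.
\end{equation}

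\emph{Step 3: comparison.} Choose $\xi\in(0,1]$ with $(\operatorname{Lip}\tilde r+2\kappa^2)\xi\le\zeta$. For a good slot, let $I$ be the amount of time in $(t,t+t_0]$ during which its server is not full. The service given to the slot in this interval differs from $2s_0$ by at most $\mu I$. Suppose that $\mu I\le\xi$ and that no epoch lies in $[2s_0-\xi,2s_0+\xi]$. Then the slot is occupied at time $t+t_0$ by a job whose attained service is within $\xi$ of $\hat\alpha$.

An epoch lies in that interval with conditional probability at most $2\kappa\xi$, because the renewal process has intensity at most $\kappa$ after $\rho$. The number of slots with $\mu I>\xi$ is at most $(B\mu/\xi)\int_t^{t+t_0}y_P$. Each of these exceptional slots, and each slot that is not good, contributes at most $\kappa\bar\mu$ to $|\tilde D(t+t_0)-\hat D(t)|$. Therefore
\begin{equation}\label{eq:r3}
\av{|\tilde D(\cdot+t_0)-\hat D|}\le2\zeta\mu|P|+\frac{\kappa\mu^2t_0}{\xi}\av{y_P}.
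\end{equation}
A time shift does not change the average of a bounded process. Adding~\eqref{eq:r1}, \eqref{eq:r2} and~\eqref{eq:r3}, and maximizing the constants over the finite set $\mathcal G$, proves the lemma.
\end{IEEEproof}

\subsection{Adding One Slice}

Fix $\theta\in(0,1]$ with $1/\theta$ an integer, fix $\beta\in(0,1]$, and put $\delta=\beta^5$. Since $1\le L_k\le\delta R_k$ and $R_k\le c_k$, we have
\begin{equation}\label{eq:small}
K\le\sum_kL_k\le\delta W,\qquad\sqrt{R_k}\le\beta c_k,\qquad v_k\le Mc_k .
\end{equation}

Let $m\in\{0,\dots,1/\theta-1\}^K$. Let $P_k$ consist of the first $\lfloor m_k\theta R_k\rfloor$ servers of group $k$, and let $P_k^+$ consist of the first $\lfloor(m_k+1)\theta R_k\rfloor$. Write $y_k=y_{P_k^+}$, and define
\begin{equation}\label{eq:rates}
\ell_k=m_k\theta c_k,\qquad
d_k=\ell_k+(\kappa+1)\theta c_k,\qquad
b_k=\ell_k+\kappa(c_k-\ell_k)+\theta c_k .
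\end{equation}
Then $d_k\le b_k\le2\kappa c_k$. Let $x$ and $q$ be the stationary rates of the token system with parameters $b$ and $\beta$. Define
\[
U(m)=\{k:\ x_k\ge d_k+\theta c_k\},\qquad
\Delta(m)=\frac1W\sum_k\av{|D_{P_k}-\ell_k|}.
\]
The groups in $U(m)$ are those that receive enough traffic to keep one more slice full.

\begin{lemma}\label{lem:step}
There is a constant $A_1\ge1$, depending only on $\kappa$, $M$ and $\theta$, such that for every $m$,
\[
\sum_j(q_j-Q_j)^++\sum_{k\in U(m)}\av{y_k}\le A_1\bigl(\Delta(m)+\beta\bigr)W .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: coupling.} A departure stream with intensity $D(t)$ can be turned into a stream of constant intensity $a$. Keep each departure with probability $\min\{1,a/D(t)\}$, using the intensity just before the departure, and add artificial points with intensity $(a-D(t))^+$. Departures are then discarded with intensity $(D(t)-a)^+$. For each group we form three streams:
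\begin{enumerate}
\item one of rate $\ell_k+\kappa\theta c_k$, from the departures of $P_k^+$;
\item one of rate $\kappa(c_k-\ell_k-\theta c_k)$, from the departures of the other servers of the group;
\item an independent Poisson stream of rate $\theta c_k$.
\end{enumerate}
Each server has departure intensity at most $\kappa\mu_k$. Allowing for rounding, group $k$ discards departures with intensity at most $|D_{P_k}-\ell_k|+2\kappa M$.

Counting processes that have constant intensities in a common filtration, and no simultaneous jumps, are independent Poisson processes (Watanabe's theorem; see~\cite{bremaud}). This applies to these streams together with the arrival streams. The three rates of group $k$ add up to $b_k$. We use these streams to create the tokens of a token system $V$ with $V(0)=0$. It receives the same arrivals as the farm and has its own expiry clocks.

We also introduce counters $Y_k$ with $Y_k(0)=0$. The counter $Y_k$ increases by one at each point of streams 1 and 3 of group $k$, which have total rate $d_k$. It decreases by one, if positive, whenever the token system assigns a job to group $k$. Define the discrepancies
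\[
Z_k=\max\{0,\ v_k-V_k,\ y_k-L_k-Y_k\},\qquad Z=\sum_kZ_k .
\]

\emph{Step 2: an arrival never increases $Z$.} Let the farm choose $i$ and the token system choose $k$. By the lowest-label rule, a job sent to group $i$ lowers $y_i$ by one unless $y_i=0$. If $y_i=0$, the last entry in $Z_i$ is negative both before and after the arrival.

If $i=k\ne0$, then $v_k-V_k$ is unchanged, and the last entry either does not increase or remains negative. If $i=k=0$, nothing changes.

If $i\ne k$, then $Z_i$ does not increase, $Z_k$ increases by at most one, and the other terms are unchanged. We apply Lemma~\ref{lem:choice}. In case (A), $Z_i\ge1$ and each of its positive entries drops by one, so $Z_i$ drops by one. In case (B), after the arrival we still have $v_k\le V_k$ and $y_k\le v_k<L_k$, so $Z_k=0$. In both cases $Z$ does not increase. If the token system loses the job and the farm accepts it, then (A) holds and $Z$ drops by one.

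\emph{Step 3: balance of discrepancies.} A kept departure leaves $Z$ unchanged, and an artificial point cannot increase it. A point of stream 3 of group $k$ lowers $Z_k$ by one if $Z_k>0$. A discarded departure raises $Z$ by at most one. An expiry at group $k$ raises $Z$ by at most one, and only if $V_k\le v_k$. Such expiries have intensity at most $\beta Mc_k$.

Since $Z\ge0$, its total decrease up to any time is at most $Z(0)$ plus its total increase. Taking expectations and using~\eqref{eq:small}, we obtain
\begin{equation}\label{eq:Z}
\av{\theta\sum_kc_k\I\{Z_k>0\}+\sum_j\lambda_j\I\{\sigma_j(V)=0\ne\sigma_j(v)\}}
\le\bigl(\Delta(m)+3\kappa M\beta\bigr)W .
\end{equation}
Restricting the second sum to the types with $q_j>Q_j$ shows that $\sum_j(q_j-Q_j)^+$ is at most the right side of~\eqref{eq:Z}.

\emph{Step 4: the counters are small.} Let $k\in U(m)$. Let $T_k(t)$ be the number of points of streams 1 and 3 in $(t,t+\beta]$; it is Poisson with mean $\beta d_k$. Put
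\[
\Xi_k(t)=|N_k(t)-\beta x_k|+|T_k(t)-\beta d_k|,\qquad
\hat Y_k(t)=(Y_k(t)-\beta x_k)^+ .
\]
We have $Y_k(t+\beta)\le(Y_k(t)-N_k(t))^++T_k(t)\le\hat Y_k(t)+\beta d_k+\Xi_k(t)$. Since $x_k-d_k\ge\theta c_k$, it follows that
\[
\hat Y_k(t+\beta)\le\bigl(\hat Y_k(t)-\beta\theta c_k\bigr)^++\Xi_k(t)
\le\hat Y_k(t)-\beta\theta c_k\I\{Y_k(t)\ge2\beta x_k\}+\Xi_k(t).
\]
By Lemma~\ref{lem:smooth}, \eqref{eq:small} and $\Lambda+2|b|\le4\kappa W$,
\[
\limsup_{t\to\infty}\sum_{k\in U(m)}\E\,\Xi_k(t)\le3\sqrt{8\kappa\delta/\beta}\;W+\sqrt{K\beta|b|}\le10\kappa\beta^2W .
\]
Take expectations in the inequality for $\hat Y_k$, sum over $U(m)$, and integrate over $t$. As $\hat Y_k\ge0$, this gives
\begin{equation}\label{eq:Y}
\av{\theta\sum_{k\in U(m)}c_k\I\{Y_k\ge2\beta x_k\}}\le10\kappa\beta W .
\end{equation}

Finally, $y_k\le L_k+2\beta x_k$ unless $Z_k>0$ or $Y_k\ge2\beta x_k$, and $y_k\le Mc_k$ always. By~\eqref{eq:balance}, \eqref{eq:small}, \eqref{eq:Z} and~\eqref{eq:Y},
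\[
\sum_{k\in U(m)}\av{y_k}\le3\beta W+\frac M\theta\bigl(\Delta(m)+13\kappa M\beta\bigr)W .
\]
This proves the lemma.
\end{IEEEproof}

\subsection{Completion of the Proof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $\eta'=\eta/12$, and fix $\theta$ with $5\kappa\theta\le\eta'$. The number $\beta$ is chosen below.

\emph{Step 1: the iteration.} Start from $m=0$. If $\sum_{k\in U(m)}c_k\le\theta C$, stop. Otherwise let $m'$ be obtained by adding one to $m_k$ for each $k\in U(m)$, and repeat with $m'$.

For $k\in U(m)$ we have $\theta c_k\le x_k-d_k\le b_k-d_k=\kappa(c_k-\ell_k-\theta c_k)$. Hence $m_k<1/\theta-1$, and $m'$ is again admissible. Each round raises $\sum_km_kc_k$ by more than $\theta C$, and this sum is less than $C/\theta$. So the iteration stops after at most $\theta^{-2}$ rounds, at a vector $m^*$. The whole iteration is determined by $(\lambda_j)$, $(c_k)$, $(u_{j,k})$, $\kappa$, $\theta$ and $\beta$. In particular, it is the same for equivalent farms.

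\emph{Step 2: the error.} For $k\in U(m)$, apply Lemma~\ref{lem:renewal} to $P_k^+$, and note that $\mu_k|P_k^+|$ is within $M$ of $\ell_k+\theta c_k$. The terms of $\Delta$ for the other groups do not change. By Lemma~\ref{lem:step} and~\eqref{eq:small}, for every $\zeta>0$,
\[
\Delta(m')\le\Delta(m)+M\beta+\zeta+A(\zeta)\bigl[A_1(\Delta(m)+\beta)+\beta\bigr]
\le\zeta+A_2(\zeta)\bigl(\Delta(m)+\beta\bigr),
\]
where $A_2(\zeta)$ depends only on $\zeta$, $\mathcal G$, $M$ and $\theta$. Thus $\Delta(m')\le\omega(\Delta(m)+\beta)$, with
\[
\omega(z)=\inf_{\zeta>0}\{\zeta+A_2(\zeta)z\}.
\]
The function $\omega$ is nondecreasing and tends to $0$ as $z\downarrow0$. We have $\Delta(0)=0$, and there are at most $\theta^{-2}$ rounds. We can therefore choose $\beta$, depending only on $\eta$, $\mathcal G$ and $M$, so that
\[
A_1\bigl(\Delta(m^*)+\beta\bigr)\le\eta'
\]
in every farm under consideration. This fixes $\delta=\beta^5\le\eta'$.

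From now on, $P_k$, $\ell$, $x$ and $q$ refer to $m^*$. Outside $U(m^*)$ we have $x_k-\ell_k\le3\kappa\theta c_k$. On $U(m^*)$, whose capacity is at most $\theta C$, we have $x_k\le2\kappa c_k$. Together with Lemma~\ref{lem:step}, this gives
\begin{equation}\label{eq:three}
\sum_k(x_k-\ell_k)^+\le\eta'W,\qquad
\sum_k\av{|D_{P_k}-\ell_k|}\le\eta'W,\qquad
\sum_j(q_j-Q_j)^+\le\eta'W .
\end{equation}

\emph{Step 3: part (b).} By~\eqref{eq:busy} and~\eqref{eq:three}, $\sum_k(x_k-X_{P_k})^+\le2\eta'W$. Since $X_k\ge X_{P_k}$, the positive part of the vector $(x,q)-(X,Q)$ has total at most $3\eta'W$. The entries of $(x,q)$ and of $(X,Q)$ both sum to $\Lambda$, so the negative part has the same total. Hence
\[
\|(X,Q)-(x,q)\|_1\le6\eta'W .
\]
Equivalent farms have the same $(x,q)$, so (b) follows from the triangle inequality.

\emph{Step 4: part (a).} The last bound in~\eqref{eq:three} gives $\sum_kX_k\le\sum_kx_k+\eta'W$. The servers outside the sets $P_k$ therefore have total throughput
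\begin{equation}\label{eq:rest}
\sum_k(X_k-X_{P_k})\le3\eta'W .
\end{equation}
By~\eqref{eq:busy} and~\eqref{eq:three}, it follows that $\sum_k\av{|D_k-\ell_k|}\le4\eta'W$.

When $v_k\le\delta R_k$, at most $\delta R_k$ servers of group $k$ are idle. The busy servers outside $P_k$ then have total speed at least $c_k-\ell_k-\delta c_k$. By~\eqref{eq:busy} and~\eqref{eq:rest},
\[
\sum_k(c_k-\ell_k)\av{\I\{v_k\le\delta R_k\}}\le3\eta'W+\delta C\le4\eta'W .
\]
Since $|D_k-c_k|\le|D_k-\ell_k|+(c_k-\ell_k)$, the sum in (a) is at most $8\eta'W\le\eta W$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Write $c_k^0=R_k^0\mu_k$ and $a_k^0=a_k/h$. In this appendix, the token system has parameters $c^0$, $\lambda^0$ and $\beta=0$.

Drive it by Poisson streams on the whole time axis. By Lemma~\ref{lem:choice} the dynamics preserve order. So the state at time $t$ of the chain started from $0$ at time $s$ increases, as $s\downarrow-\infty$, to a limit $V(t)\in\mathcal V$. The transition maps are continuous on $\mathcal V$, because the depths are finite. Hence $V$ is a stationary version of the chain, and its marginal law is the limit $\pi$ in the proposition.

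\begin{lemma}\label{lem:unique}
If $\nu$ is an invariant law of the token system on $\mathcal V$, and $\int a_k^0\,d\nu\le c_k^0$ for all $k$, then $\nu=\pi$.
\end{lemma}

\begin{IEEEproof}
The event $\{V_k(t)=\infty\}$ does not depend on $t$. By ergodicity of the Poisson streams, it has probability $0$ or $1$. Let $F$ be the set of coordinates that are almost surely finite. For $k\in F$, the ratio $(V_k(t)-V_k(0))/t$ tends to $0$ in probability. It is uniformly integrable for $t\ge1$, because its numerator is bounded in absolute value by a Poisson count. Taking expectations gives $\int a_k^0\,d\pi=c_k^0$ for $k\in F$.

Let $V'$ be a stationary version with marginal $\nu$, driven by the same streams. Then $V'\ge V$, so both are infinite outside $F$. Lemma~\ref{lem:choice} gives the following fact.
\begin{quote}
$(*)$ If $v\le v'$ are both infinite outside $F$, and $\sigma_j(v)\in F$, then $\sigma_j(v')\in F$.
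\end{quote}
On the other hand, $\sum_{k\in F}\int a_k^0\,d\nu\le\sum_{k\in F}\int a_k^0\,d\pi$. So, almost surely and for every $j$,
\begin{equation}\label{eq:iff}
\sigma_j(V'(1))\in F\iff\sigma_j(V(1))\in F .
\end{equation}

Suppose that $V_k'(0)=\infty$ with positive probability for some $k\in F$. Since $\int a_k^0\,d\pi>0$, some type $j$ chooses $k$ in some state that is infinite outside $F$. By Lemma~\ref{lem:choice}, that type chooses a group in $F$ in every state that is infinite outside $F$ and at $k$. Hence $\sigma_j(V'(1))\in F$ whenever $V_k'(0)=\infty$.

Given the states at time $0$, there is a positive probability that no token is created in $(0,1]$ while at least $\sum_{i\in F}V_i(0)$ jobs of type $j$ arrive. On this event $\sigma_j(V(1))\notin F$. Otherwise, by $(*)$, all those jobs would have taken tokens in $F$, leaving none at time $1$. This contradicts~\eqref{eq:iff}.

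Thus $\nu$ and $\pi$ are both concentrated on the countable set of states that are finite exactly on $F$. From any two such states, token creations lead to their coordinatewise maximum. This set therefore contains at most one closed communicating class, and carries at most one invariant law.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:limit}]
Let $\nu_h$ be the long-run law of $v$. The space $\mathcal V$ is compact; let $\nu$ be any subsequential weak limit of $\nu_h$. The generator $\mathcal A$ of the token system is a bounded operator on the continuous functions on $\mathcal V$.

Let $\varphi$ be a function that depends only on $(\min\{v_k,n\})_k$, for some $n$. Such functions are dense among the continuous functions. In the farm, the bounded process $\varphi(v(t))$ has zero long-run drift. Dividing by $h$ gives
\[
\int\mathcal A\varphi\,d\nu_h=\sum_k\lim_{T\to\infty}\frac1T\int_0^T\E\Bigl[\Bigl(c_k^0-\frac{D_k}{h}\Bigr)\bigl(\varphi(v+e_k)-\varphi(v)\bigr)\Bigr]dt .
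\]
The $k$th integrand vanishes unless $v_k<n$. For any $\eta>0$, we have $\max\{n,L_k\}\le\delta R_k$ for all large $h$. Theorem~\ref{thm:main}(a) then bounds the right side in absolute value by $2\|\varphi\|_\infty\eta W/h$, and $W/h$ is constant. Hence $\int\mathcal A\varphi\,d\nu=0$, so $\nu$ is invariant.

The functions $\I\{\sigma_j=k\}$ are continuous, and $\int a_k^0\,d\nu_h=X_k/h\le c_k^0$. Therefore $\int a_k^0\,d\nu\le c_k^0$, and Lemma~\ref{lem:unique} gives $\nu=\pi$. The same continuity gives the limit of $X_{j,k}/h=\lambda_j^0\nu_h\{\sigma_j=k\}$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:price}}\label{app:price}

\begin{IEEEproof}
Let $z$ attain the maximum in~\eqref{eq:lp}. Each job maximizes its reward net of price, where a loss has net reward zero. Hence, in every state $v$,
\[
\sum_{j,k}\lambda_j\I\{\sigma_j(v)=k\}\bigl(w_{j,k}-\psi_k(v_k)\bigr)
\ge\sum_{j,k}z_{j,k}\bigl(w_{j,k}-\psi_k(v_k)\bigr)
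\ge\mathrm{OPT}-\sum_kc_k\psi_k(v_k).
\]
Averaging over time gives
\[
\sum_{j,k}w_{j,k}X_{j,k}\ge\mathrm{OPT}+\sum_k\av{a_k(v)\psi_k(v_k)}-\sum_k\av{c_k\psi_k(v_k)} .
\]
The process $v_k$ moves from $n$ to $n+1$ at the same long-run rate as from $n+1$ to $n$. Since $\psi_k(n+1)\ge\psi_k(n)-1/L$, this implies
\[
\av{a_k(v)\psi_k(v_k)}\ge\av{D_k\psi_k(v_k)}-X_k/L .
\]
Finally, $0\le\psi_k(v_k)\le\I\{v_k\le\delta R_k\}$. By Theorem~\ref{thm:main}(a),
\[
\sum_{j,k}w_{j,k}X_{j,k}\ge\mathrm{OPT}-\eta W-C/L\ge\mathrm{OPT}-2\eta W .
\]
\end{IEEEproof}

\end{document}
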